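# A Short Convergence Proof for Feasible Sequential Quadratic Programming with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

Lawrence and Tits (*Optim. Methods Softw.*, vol. 6, pp. 265–282, 1996) combined the feasible sequential quadratic programming (SQP) iteration of Panier and Tits with an adaptive exact penalty for equality constraints. They proved that, under a linear independence condition and uniform bounds on the Hessian approximations, all accumulation points of a bounded sequence of iterates are Karush-Kuhn-Tucker (KKT) points. A short, self-contained proof of this theorem is given, under the same assumptions and with the search direction tilted according to the Panier-Tits rules. The proof uses neither the convergence theory for the inequality constrained method nor any perturbation result for quadratic programs. A single linear system, in which the penalty parameter does not appear, yields both the boundedness of that parameter and the limiting KKT conditions.

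KEY WORDS: Sequential quadratic programming, feasible iterates, exact penalty function, global convergence

## 1 INTRODUCTION

**Notation.** Components of vectors carry superscripts and terms of sequences carry subscripts; $d^0$ and $d^1$, however, are names of vectors. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $H>0$ means that $H$ is symmetric and positive definite. A limit "on $\mathcal K$" is taken along the infinite set $\mathcal K\subseteq\mathbb N$.

The problem of interest is

$$
\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad f_j(x)=0,\ \ j=1,\dots,m_e,\qquad g_j(x)\le 0,\ \ j=1,\dots,m_i, \tag{$P$}
$$

with all functions continuously differentiable on $\mathbb R^n$. Mayne and Polak [3] proposed to replace it with

$$
\min_{x\in\mathbb R^n} \phi_c(x)\triangleq f_0(x)-c\sum_{j=1}^{m_e}f_j(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ \ j=1,\dots,m_e,\qquad g_j(x)\le 0,\ \ j=1,\dots,m_i, \tag{$\tilde P_c$}
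$$

and to raise $c>0$ while running a method of feasible directions. Lawrence and Tits [2] carried this out for the feasible SQP method of Panier and Tits [5]. Their update of $c$ uses the multipliers of the quadratic program (QP) that defines the SQP direction. These multipliers themselves depend on $c$, and the analysis has to control the resulting feedback. The main result of [2], Theorem 3.6 there, is restated as Theorem 3.4 below.

The original proof starts from three propositions of [5], which settle the case of constant $c$. It then establishes an exactness lemma by an orthogonality argument, and bounds $c$ by normalizing a hypothetical unbounded sequence of multipliers. Finally, it obtains continuity of the QP solution and multipliers from a theorem of Daniel [1] and a second normalization. The scheme was later adapted to interior-point methods in [6], with a different iteration and update rule. We know of no other proof for the algorithm of [2].

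Two observations make most of this apparatus unnecessary.

First, once $c$ is subtracted from the QP multipliers of the $f_j$, the multipliers solve a linear system that does not contain $c$. When the SQP direction tends to zero, this system has full column rank and can be solved explicitly (Lemma 3.1). This replaces both normalization arguments and the exactness lemma.

Second, the arc search can be analyzed without showing that a limit of SQP directions solves the limiting QP. It is enough that the limit be the SQP direction for *some* positive definite matrix, and such a matrix can be written down (Lemma 3.3). No stability theorem is then needed, and the case of constant $c$ is short enough to prove in full.

The individual tools are classical. The shift of the multipliers goes back to [3] and also occurs in [2, Proposition 2.1 and Lemma 3.4]. Recovering multipliers through a Gram matrix is standard in the analysis of penalty methods [4, Chapter 17]. The matrix just mentioned is a BFGS update of the identity [4, Chapter 6]. The step size estimate is the usual Armijo argument for feasible direction methods such as that of [5]. Our contribution is the shorter proof obtained by combining them.

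Section 2 recalls the algorithm and Section 3 contains the entire proof. Section 4 comments on two implemented variants and on the tilting rules. Section 5 concludes.

## 2 ALGORITHM

Let $\mathcal C$ be the list of constraint functions $f_1,\dots,f_{m_e},g_1,\dots,g_{m_i}$. The feasible set of $(\tilde P_c)$ is the closed set

$$
\tilde\Omega\triangleq\{x\in\mathbb R^n\mid u(x)\le 0\ \text{ for all } u\in\mathcal C\}.
$$

Write $F(x)$ for the matrix with columns $\nabla f_1(x),\dots,\nabla f_{m_e}(x)$, and $G(x)$ for the matrix with columns $\nabla g_1(x),\dots,\nabla g_{m_i}(x)$. The assumptions, and their numbering, are those of [2].

**Assumption 1.** $\tilde\Omega\neq\emptyset$.

**Assumption 2.** At each $x\in\tilde\Omega$, the columns of $F(x)$ together with those $\nabla g_j(x)$ for which $g_j(x)=0$ form a linearly independent family.

A *KKT point* for $(P)$ is a point $x^*$, feasible for $(P)$, such that for some $\mu^*\in\mathbb R^{m_e}$ and $\lambda^*\in\mathbb R^{m_i}$,

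$$
\nabla f_0(x^*)+F(x^*)\mu^*+G(x^*)\lambda^*=0,\qquad \lambda^{*,j}\ge 0,\quad \lambda^{*,j}g_j(x^*)=0,\quad j=1,\dots,m_i. \tag{1}
$$

For $x\in\tilde\Omega$, $c>0$ and $H>0$, the SQP direction $d^0(x,c,H)$ is the unique solution of

$$
\min_{d\in\mathbb R^n}\ \tfrac12\langle d,Hd\rangle+\langle\nabla\phi_c(x),d\rangle\quad\text{s.t.}\quad u(x)+\langle\nabla u(x),d\rangle\le 0,\ \ u\in\mathcal C.
$$

This program is denoted by $QP(x,c,H)$. Note that $d=0$ is feasible for it.

A vector $w$ is a *strictly feasible descent direction* for $(\tilde P_c)$ at $x$ if

$$
\langle\nabla\phi_c(x),w\rangle<0\qquad\text{and}\qquad\langle\nabla u(x),w\rangle<0\ \text{ for every } u\in\mathcal C \text{ with } u(x)=0 .
$$

The algorithm tilts $d^0$ toward such a direction, by means of maps $d^1:\tilde\Omega\times(0,\infty)\times\mathbb R^n\to\mathbb R^n$ and $\rho:\mathbb R^n\to[0,1]$. We use the following tilting rules.

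**(T1)** The map $d^1$ is continuous. Whenever $v=d^0(x,c,H)$ for some $H>0$ and $v\ne0$ (so that $x$ is not a KKT point for $(\tilde P_c)$), the vector $d^1(x,c,v)$ is a strictly feasible descent direction for $(\tilde P_c)$ at $x$.

**(T2)** The map $\rho$ has a positive lower bound outside each neighborhood of $0$, and $\rho(v)=O(\|v\|^2)$ near $0$. In particular, $\rho(0)=0$.

These rules belong to the underlying method of [5]. The account in [2] abbreviates them and refers to [5]; in particular, it does not display the lower bound on $\rho$. Section 4 shows that the theorem would be false without this bound, or if (T1) were replaced by a condition on $d^1(x,c,0)$ alone.

The penalty update uses the minimizer $\bar\mu(x,\lambda)$ of $\|\nabla f_0(x)+G(x)\lambda+F(x)\mu\|^2$ over $\mu$, namely

$$
\bar\mu(x,\lambda)=-\big(F(x)^TF(x)\big)^{-1}F(x)^T\big(\nabla f_0(x)+G(x)\lambda\big). \tag{2}
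$$

By Assumption 2, this formula defines a continuous function on $\tilde\Omega\times\mathbb R^{m_i}$.

**Algorithm 1** (Lawrence and Tits [2]).

*Parameters and data.* Fix $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $\delta>1$ and $\gamma,M>0$. Start from $x_0\in\tilde\Omega$, $H_0>0$, $c_0>0$, and repeat the following for $k=0,1,\dots$

*Step 1: Directions.* Solve $QP(x_k,c_k,H_k)$ for $d_k^0$, with KKT multipliers $\psi_k\ge0$ for the linearized $f_j$ and $\lambda_k\ge 0$ for the linearized $g_j$. Stop if $d_k^0=0$ and $x_k$ is feasible for $(P)$. Otherwise put

$$
d_k^1=d^1(x_k,c_k,d_k^0),\qquad \rho_k=\rho(d_k^0),\qquad d_k=(1-\rho_k)d_k^0+\rho_kd_k^1 ,
$$

and obtain a correction $\tilde d_k$ with $\|\tilde d_k\|\le\|d_k\|$.

*Step 2: Step size.* With $x_k(t)\triangleq x_k+td_k+t^2\tilde d_k$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$
x_k(t)\in\tilde\Omega\qquad\text{and}\qquad \phi_{c_k}(x_k(t))\le\phi_{c_k}(x_k)+\alpha t\langle\nabla\phi_{c_k}(x_k),d_k\rangle . \tag{3}
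$$

*Step 3: Updates.* Put $x_{k+1}=x_k(t_k)$ and $\bar\mu_k=\bar\mu(x_{k+1},\lambda_k)$. If both

$$
c_k+\min_j\bar\mu_k^j<\gamma \tag{4}
$$

and

$$
c_k\max\{\|d_k^0\|,\|H_kd_k^0\|\}<M \tag{5}
$$

hold, put $c_{k+1}=\max\{\gamma-\min_j\bar\mu_k^j,\ \delta c_k\}$. Otherwise put $c_{k+1}=c_k$. Choose $H_{k+1}>0$. □

In [2] the correction $\tilde d_k$ is designed to produce fast local convergence. Only the bound on its norm matters here. If the QP multipliers are not unique, any choice is allowed.

## 3 CONVERGENCE ANALYSIS

The remaining assumption concerns the matrices $H_k$.

**Assumption 3.** If $\{c_k\}$ is bounded, then the eigenvalues of all the $H_k$ lie in a fixed interval $[\sigma_1,\sigma_2]$ with $\sigma_1>0$.

Throughout this section, Assumptions 1–3 and (T1)–(T2) are in force, and Algorithm 1 is supposed to generate a bounded infinite sequence $\{x_k\}$. By (3), this sequence lies in a compact subset of $\tilde\Omega$.

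Put $\mu_k^j\triangleq\psi_k^j-c_k$. The stationarity and complementarity conditions for $QP(x_k,c_k,H_k)$ then read

$$
F(x_k)\mu_k+G(x_k)\lambda_k=-\nabla f_0(x_k)-H_kd_k^0, \tag{6}
$$

$$
\lambda_k^j\big(g_j(x_k)+\langle\nabla g_j(x_k),d_k^0\rangle\big)=0,\qquad j=1,\dots,m_i, \tag{7}
$$

$$
(c_k+\mu_k^j)\big(f_j(x_k)+\langle\nabla f_j(x_k),d_k^0\rangle\big)=0,\qquad j=1,\dots,m_e. \tag{8}
$$

Since $c_k$ is absent from (6) and (7), the first lemma holds whether or not $\{c_k\}$ is bounded.

**LEMMA 3.1.** *If $x_k\to x^*$, $d_k^0\to0$ and $H_kd_k^0\to0$ on $\mathcal K$, then $(\mu_k,\lambda_k)$ converges on $\mathcal K$ to a pair $(\mu^*,\lambda^*)$ satisfying (1).*

*Proof.* Let $J=\{j\mid g_j(x^*)=0\}$. For $j\notin J$ the second factor in (7) tends to $g_j(x^*)\neq0$, so $\lambda_k^j=0$ for large $k\in\mathcal K$.

Collect $\mu_k$ and the $\lambda_k^j$, $j\in J$, in a vector $y_k$, and the corresponding columns of $F(x_k)$ and $G(x_k)$ in a matrix $R_k$. By Assumption 2, $R_k$ converges on $\mathcal K$ to a matrix of full column rank. Hence, for large $k\in\mathcal K$, (6) gives

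$$
y_k=-(R_k^TR_k)^{-1}R_k^T\big(\nabla f_0(x_k)+H_kd_k^0\big),
$$

and the right-hand side converges on $\mathcal K$. Taking limits in (6), (7) and $\lambda_k\ge0$ yields (1). □

This already rules out unbounded growth of the penalty parameter.

**LEMMA 3.2.** *The sequence $\{c_k\}$ is eventually constant.*

*Proof.* Otherwise (4) and (5) hold on an infinite set $\mathcal K$, on which we may take $x_k$ to converge, and $c_k\to\infty$ because $\delta>1$. By (5), $d_k^0\to0$ and $H_kd_k^0\to0$ on $\mathcal K$, so $\lambda_k$ converges on $\mathcal K$ by Lemma 3.1. By continuity of (2), $\bar\mu_k=\bar\mu(x_{k+1},\lambda_k)$ is then bounded on $\mathcal K$. As $c_k\to\infty$, this contradicts (4). □

Discarding finitely many iterations, we assume from now on that $c_k=c$ for all $k$, and we write $\phi$ for $\phi_c$. The bounds in Assumption 3 now apply.

**LEMMA 3.3.** $d_k^0\to0$.

*Proof.* Comparing $d_k^0$ with the feasible point $d=0$ of the QP gives

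$$
\langle\nabla\phi(x_k),d_k^0\rangle\le-\tfrac12\sigma_1\|d_k^0\|^2, \tag{9}
$$

so $\{d_k^0\}$ is bounded. Moreover $\langle\nabla\phi(x_k),d_k\rangle\le0$: this follows from (9) and (T1) if $d_k^0\ne0$, and otherwise $d_k=0$. By (3), the bounded sequence $\{\phi(x_k)\}$ is therefore nonincreasing, hence convergent, and

$$
t_k\langle\nabla\phi(x_k),d_k\rangle\to0. \tag{10}
$$

Suppose the lemma is false. Then $(x_k,d_k^0,\rho_k)\to(x^*,v,\rho^*)$ on some $\mathcal K$, with $v\ne0$ and, by (T2), $\rho^*>0$. Put $p=\nabla\phi(x^*)$. Passing to the limit in (9) and in the QP constraints, we get

$$
\langle p,v\rangle<0,\qquad u(x^*)+\langle\nabla u(x^*),v\rangle\le0,\quad u\in\mathcal C. \tag{11}
$$

Define

$$
B=\Big(I-\frac{vv^T}{\|v\|^2}\Big)+\frac{pp^T}{|\langle p,v\rangle|}.
$$

Both terms are positive semidefinite, the kernel of the first is spanned by $v$, and $Bv=-p\neq0$. Hence $B>0$, and $v$ minimizes $\frac12\langle d,Bd\rangle+\langle p,d\rangle$ over all of $\mathbb R^n$. Since $v$ satisfies the constraints in (11), we have $v=d^0(x^*,c,B)$.

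By (T1), $d^1(x^*,c,v)$ is thus a strictly feasible descent direction at $x^*$. By (11) and $\rho^*>0$, so is

$$
d^*\triangleq(1-\rho^*)v+\rho^*d^1(x^*,c,v),
$$

which is the limit of $d_k$ on $\mathcal K$.

Now let $k\to\infty$ in $\mathcal K$ and $t\downarrow0$ jointly. Since $\|\tilde d_k\|\le\|d_k\|$, we have $x_k(t)\to x^*$. For $u=\phi$ or $u\in\mathcal C$, the mean value theorem provides a point $\xi$ between $x_k$ and $x_k(t)$ with

$$
\frac{u(x_k(t))-u(x_k)}{t}=\langle\nabla u(\xi),d_k+t\tilde d_k\rangle\longrightarrow\langle\nabla u(x^*),d^*\rangle .
$$

This accounts for every requirement in (3):

- If $u=\phi$, the limit $\langle p,d^*\rangle$ is negative, hence strictly less than $\alpha\langle p,d^*\rangle$, the limit of $\alpha\langle\nabla\phi(x_k),d_k\rangle$.
- If $u\in\mathcal C$ and $u(x^*)=0$, the limit is negative, so eventually $u(x_k(t))<u(x_k)\le0$.
- If $u\in\mathcal C$ and $u(x^*)<0$, then eventually $u(x_k(t))<0$ by continuity.

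Consequently one fixed power $t=\beta^r$ satisfies (3) for all large $k\in\mathcal K$, and $t_k\ge\beta^r$ for these $k$. Since $\langle\nabla\phi(x_k),d_k\rangle\to\langle p,d^*\rangle<0$ on $\mathcal K$, this contradicts (10). □

A second application of Lemma 3.1 completes the argument.

**THEOREM 3.4** ([2, Theorem 3.6]). *Let Assumptions 1–3 hold, and suppose that Algorithm 1, with tilting rules (T1)–(T2), produces an infinite sequence $\{x_k\}$ that is bounded. Then all accumulation points of $\{x_k\}$ are KKT points for $(P)$.*

*Proof.* Let $x_k\to x^*$ on $\mathcal K$. By Lemma 3.3 and Assumption 3, $d_k^0\to0$ and $H_kd_k^0\to0$. By Lemma 3.1, $(\mu_k,\lambda_k)\to(\mu^*,\lambda^*)$ on $\mathcal K$, and (1) holds. As $x^*\in\tilde\Omega$, only the equality constraints remain to be checked.

The sequence $\{d_k^1\}$ is bounded by continuity of $d^1$, and $\rho_k\to0$ by (T2). Thus $\|x_{k+1}-x_k\|\le2\|d_k\|\to0$, and on $\mathcal K$

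$$
\bar\mu_k=\bar\mu(x_{k+1},\lambda_k)\longrightarrow\bar\mu(x^*,\lambda^*)=\mu^*,
$$

where the last equality follows by substituting (1) into (2).

For all large $k$, (5) holds and yet $c_k$ is not increased, so (4) fails. Therefore $c+\mu^{*,j}\ge\gamma>0$ for every $j$. The limit of (8) on $\mathcal K$ is

$$
(c+\mu^{*,j})\,f_j(x^*)=0,\qquad j=1,\dots,m_e,
$$

and so $f_j(x^*)=0$ for $j=1,\dots,m_e$. □

## 4 IMPLEMENTED VARIANTS AND AN EXAMPLE

Nothing in this section is needed for Theorem 3.4.

Two features of the implementation described in [2, Section 4] are covered by the same proof. The first is the use of a separate parameter $c_k^j$ for each equality constraint, each with its own tests (4) and (5). One then puts $\mu_k^j=\psi_k^j-c_k^j$, which leaves (6) and (7) unchanged, and applies the arguments involving (4), (5) and (8) to one index $j$ at a time.

The second is the weight

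$$
\rho_k=\frac{\|d_k^0\|^{2.1}}{\|d_k^0\|^{2.1}+\max\{1/2,\|d_k^1\|^{2.5}\}},
$$

which depends on $d_k^1$ as well as on $d_k^0$. It vanishes when $d_k^0=0$, tends to zero with $d_k^0$, and has a positive limit when $(d_k^0,d_k^1)$ converges with $\lim d_k^0\neq0$. These are the only consequences of (T2) used above.

We next justify the claim about the tilting rules made in Section 2. Let $z_k=-3^{-k}/2$, and let $q:\mathbb R\to[0,\infty)$ be a smooth function whose zero set is the closed set $\{0,z_0,z_1,\dots\}$. Then $q'(z_k)=0$ for all $k$. Take $n=2$, $m_e=1$, $m_i=0$, and

$$
f_0(x)=-x^1,\qquad f_1(x)=q(x^1)+x^2,
$$

where $x^2$ is the second component of $x$. This problem satisfies Assumptions 1 and 2 and has no KKT point. The continuous field $w(x,c)=\big(1,\,-q'(x^1)-1/(2c)\big)$ is a strictly feasible descent direction throughout $\tilde\Omega$. Consider either of the following choices:

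(a) $d^1(x,c,v)=w(x,c)$ and $\rho\equiv0$. Only the lower bound in (T2) is violated.

(b) $d^1(x,c,v)=v+(1-\|v\|)\,w(x,c)$ and any $\rho$ satisfying (T2). Here $d^1$ is continuous and $d^1(x,c,0)$ is a strictly feasible descent direction, but (T1) is violated.

Run Algorithm 1 with $\beta=1/3$, $H_k=I$, $\tilde d_k=0$ and $x_0=(z_0,0)$. If $x_k=(z_k,0)$, then $d_k^0$ is the projection of $(1,c_k)$ onto the lower half-plane, so in both cases $d_k=d_k^0=(1,0)$. Every trial step $t\ge3^{-k}$ gives $z_k+t>0$ and is infeasible. The step $t=3^{-k-1}$ satisfies (3) and leads to $x_{k+1}=(z_{k+1},0)$.

Thus $x_k\to0$, which is not a KKT point. Neither of these two relaxations of the tilting rules is therefore possible, whatever the method of proof.

## 5 CONCLUSION

The global convergence theorem of [2] has been derived directly from the optimality conditions of the QP, using only compactness, the mean value theorem and elementary linear algebra. The feedback between the penalty parameter and the multipliers is harmless for a simple reason. Unbounded growth of $c_k$ would, through test (5), force $d_k^0$ and $H_kd_k^0$ to zero on the iterations where $c_k$ grows. Along any convergent subsequence of those iterates, the shifted multipliers converge regardless of $c_k$.
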